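# Birder without Virtual Iterates: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birder is a distributed adaptive optimizer that sends one bit per coordinate in each direction. Peng et al. stated an $O(\log T/\sqrt T)$ convergence theorem for it and argued through a sequence of virtual iterates. We give a short proof that stays on the actual iterates, using one identity and one summation by parts. The assumptions are the original ones: a smooth objective bounded below, bounded unbiased stochastic gradients, and denominators bounded away from zero. We clip the quantizer's probability where the original formula is undefined. The theorem as printed is false for two reasons: its constants contain the step-size factor $c$ where $1/c$ is needed, and they ignore the threshold $T_0$ after which the denominators become monotone. One scalar example exhibits both failures. We prove the theorem for all $c$ and $T_0$, with the factor repaired, one added term of order $\sqrt{T_0/T}$, and all other constants unchanged. For $c\ge1$ and $T_0\le1$ this gives the printed inequality itself.

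## 1 Introduction

One-bit communication reduces the cost of distributed training, but transmitting only gradient signs [2] can destroy convergence, and error feedback is the usual remedy [6]. Birder, introduced by Peng et al. [9], combines error feedback with an adaptive update. Each worker quantizes its normalized momentum, and the server quantizes the average. The main theorem of [9] asserts that the averaged squared gradient norm is $O(\log T/\sqrt T)$.

Analyses of such methods fall broadly into two groups. The first introduces *virtual iterates*, which are shifted to absorb the momentum [4, 12], the compression error [6], or both [7, 8, 11]. The only earlier argument for Birder that we know, in Appendix A of [9], is of this kind. It builds a virtual sequence with several corrections and estimates six sums. The second group works on the actual iterates. Alacaoglu et al. [1] treat uncompressed, single-machine AMSGrad this way, by writing the gradient in terms of consecutive momenta. Their argument is the closest predecessor of ours.

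These results do not apply directly to Birder. Efficient-Adam [3] has the same two-way architecture, but requires $\|\mathcal Q(v)\|\le2\|v\|$, which fails near zero for a $\pm1$-valued quantizer. The argument in [9] relies on the quantization errors having mean zero. However, error feedback can push the quantizer's input outside $[-1,1]$, where no $\pm1$-valued quantizer is unbiased.

We observe that unbiased quantization is unnecessary. Each error-feedback loop in Birder is a first-order sigma-delta modulator, so its state is bounded on every sample path. The normalized momentum is bounded as well. Both can therefore be stored in a single bounded vector $p_t$, and

$$\text{preconditioned gradient}\;=\;\text{transmitted bits}\;+\;(p_t-p_{t-1})\;+\;\text{drift of the denominators}.$$

Pairing this identity with $\alpha_t\nabla f(x_t)$ and summing gives the result.

The individual tools are borrowed. The momentum inversion follows [1]. Bounding a one-bit state and then summing by parts is the classical analysis of sigma-delta quantization; see Daubechies and DeVore [5]. Using the previous denominator when taking expectations is standard [4, 12]. Our part is the identity that joins these tools for Birder.

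Our **contributions**, under Assumptions 1–5 and with the clipped quantizer, are as follows:

- **We give a short, self-contained convergence proof** for every non-increasing step-size sequence. It has no virtual iterates and takes one conditional expectation (Section 3, Appendices A.1–A.2).
- **We recover the theorem of [9] with its explicit constants**, after two corrections (Section 3, Appendix A.3).
- **We show that the printed theorem fails without either correction** (Section 4, Appendix B).

## 2 The One-Bit Optimizer Birder

There are $n$ workers minimizing $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_1$. Products, quotients, maxima, absolute values and inequalities between vectors are coordinate-wise, and $\|\cdot\|$ is the Euclidean norm. The quantizer acts on each coordinate, with fresh randomness, by

$$
\mathcal Q(v)=\begin{cases}1,&\text{with probability } q=\min\{1,\max\{0,\tfrac{1+v}{2}\}\},\\-1,&\text{with probability }1-q.\end{cases}\tag{1}
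$$

**Algorithm 1. Birder [9]**

> **Input:** $x_1$, a factor $\beta\in[0,1)$, an integer $T_0\ge0$, and step sizes $\alpha_t$. All other variables start at zero.
>
> **For** $t=1,\dots,T$:
>
> *Worker $i$* draws a stochastic gradient $g_t^{(i)}$ at $x_t$ and computes
> 1. $m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)}$ and $\hat b_t^{(i)}=\beta\hat b_{t-1}^{(i)}+(1-\beta)|g_t^{(i)}|$;
> 2. $b_t^{(i)}=\hat b_t^{(i)}$ if $t\le T_0$, and $b_t^{(i)}=\max(b_{t-1}^{(i)},\hat b_t^{(i)})$ if $t>T_0$;
> 3. $a_t^{(i)}=m_t^{(i)}/b_t^{(i)}$ and $u_t^{(i)}=\mathcal Q(a_t^{(i)}+e_{t-1}^{(i)})$;
> 4. $e_t^{(i)}=e_{t-1}^{(i)}+a_t^{(i)}-u_t^{(i)}$.
>
> *The server* computes
>
> 5. $\bar u_t=\mathcal Q\big(\frac1n\sum_iu_t^{(i)}+\bar e_{t-1}\big)$;
> 6. $\bar e_t=\bar e_{t-1}+\frac1n\sum_iu_t^{(i)}-\bar u_t$.
>
> *Every worker* sets $x_{t+1}=x_t-\alpha_t\bar u_t$.

The maximum in line 2 is the AMSGrad step [10]. The choices $T_0=0$ and $T_0=1$ produce the same iterates.

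**Remark.** In [9] the probability is $(1+v)/2$, which defines $\mathcal Q$ only on $[-1,1]$. Larger inputs do occur. If two workers disagree in the first round, the server retains an error $\pm1$, and its next input can be $\pm2$. Some convention is therefore required. The clipping in (1) is what results from comparing $(1+v)/2$ with a uniform random number.

## 3 Theoretical Analysis

Let $\mathcal F_{t-1}$ denote the history before the gradients of round $t$ are drawn. The following are the hypotheses of [9, Theorem 1], with its sampling assumption written in the usual conditional form. Independence between workers is not needed.

**Assumption 1.** [Lower bound] *$f(x)\ge f^*$ for all $x$.*

**Assumption 2.** [Smoothness] *$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.*

**Assumption 3.** [Unbiased gradients] *$\mathbb E[g_t^{(i)}\mid\mathcal F_{t-1}]=\nabla f(x_t)$ for all $i,t$.*

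**Assumption 4.** [Bounded gradients] *$\|g_t^{(i)}\|\le G$ almost surely for all $i,t$, and $\|\nabla f(x)\|\le G$ for all $x$.*

**Assumption 5.** [Positive denominators] *$(b_t^{(i)})_j\ge\rho>0$ almost surely for all $i,j$ and $t\ge1$.*

Throughout, we write

$$\gamma=\frac1{1-\beta},\qquad K=\frac G\rho,\qquad \Delta=f(x_1)-f^*.$$

**Theorem 1.** *Under Assumptions 1–5, Algorithm 1 with deterministic step sizes $\alpha_1\ge\dots\ge\alpha_T>0$ satisfies*

$$
\frac1G\sum_{t=1}^T\alpha_t\,\mathbb E\|\nabla f(x_t)\|^2\le\Delta+\Big(\gamma+\frac72\Big)Ld\sum_{t=1}^T\alpha_t^2+\alpha_1dG(\gamma K+3)+dGKW,\tag{2}
$$

*where $W=\sum_{t=1}^{\min(T_0,T)}\alpha_t$, which is zero when $T_0=0$.*

To compare this with [9], take $\alpha_t=c/\sqrt t$ and let $R_T=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|$. The bound printed as Theorem 1 of [9] is

$$
\mathbb E[R_T]^2\le cG\cdot\frac{A_1+c^2A_2(1+\log T)}{\sqrt T},\tag{3}
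$$

where

$$
\begin{aligned}
A_1&=\mathbb E[f(z_1)-f^*]+\frac{3c^2dL}{16}+\frac{\beta cdG^2}{(1-\beta)\rho}+\frac{4cdG^2}{\rho}+\frac{c^2\beta^2LG^2d}{\rho^2(1-\beta)^2},\\
A_2&=\frac{(8\beta^2+10\beta+5)L^2d}{(1-\beta)^2}+\frac{G^2(1+L)}{2\rho^2}+2dL,
\end{aligned}
$$

and

$$
z_1=x_1+c(\delta_1-e_1),\qquad \delta_1=\frac1n\sum_ia_1^{(i)}-\frac{\sum_im_1^{(i)}}{\sum_ib_1^{(i)}},\qquad e_1=\frac1n\sum_ie_1^{(i)}+\bar e_1 .
$$

The square in (3) may be read inside or outside the expectation. Our results cover both readings, since

$$(\mathbb ER_T)^2\le\mathbb E(R_T^2)\le\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2.$$

**Theorem 2.** *Under Assumptions 1–5, for every $c>0$, $T_0\ge0$ and $T\ge1$, Algorithm 1 with $\alpha_t=c/\sqrt t$ satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac Gc\cdot\frac{A_1+c^2A_2(1+\log T)}{\sqrt T}+\frac{2dG^3}{\rho}\sqrt{\frac{T_0}{T}}.\tag{4}
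$$

*The last term can be omitted if $T_0\le1$. In particular, (3) holds as printed when $c\ge1$ and $T_0\le1$.*

Thus the rate $O(\log T/\sqrt T)$ holds for every fixed $c$ and $T_0$. Theorem 1 contains the whole convergence argument, and Theorem 2 only translates its constants into those of [9].

## 4 Necessity of the Two Corrections

The bounds (3) and (4) differ in two places. The first difference comes from the step after Eq. (39) of [9], where $T\alpha_T=c\sqrt T$ is replaced by $\sqrt T/c$. The second arises because the argument in [9] treats $b_t^{(i)}$ as non-decreasing from the start, which line 2 guarantees only if $T_0\le1$. Both affect the truth of the statement.

**Proposition 1.** *Take $n=d=1$, $\beta=0$, $f(x)=\sin x$, $x_1=\pi/4$ and $\alpha_t=c/\sqrt t$. Let $g_t=\cos x_t+2\sigma_t$, where the $\sigma_t$ are independent uniform signs. Then Assumptions 1–5 hold with $f^*=-1$, $L=\rho=1$ and $G=3$, and:*

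1. *For any fixed $T$ and $T_0$, inequality (3) fails for all sufficiently small $c$.*
2. *For every $c>0$ and $T\le T_0$, we have $(\mathbb ER_T)^2\ge1/4$. Hence no bound that tends to zero as $T\to\infty$ can hold uniformly in $T_0$.*

The second part is an instance of the known non-convergence of sign descent and of Adam without the maximum step [6, 10].

## 5 Conclusion

In Birder, momentum and both quantization errors enter as the increment of one bounded vector, which a single summation by parts removes. Under the original assumptions and with the clipped quantizer, this proves the convergence theorem of [9] after two necessary corrections. The guarantee depends on the maximum step being activated, and by Proposition 1 it does not extend to implementations that omit this step.

# Appendix

## A Theoretical Analysis for Algorithm 1

For the analysis only, redefine $b_0^{(i)}=(\rho,\dots,\rho)$ and put $a_0^{(i)}=0$. Then $m_t^{(i)}=a_t^{(i)}b_t^{(i)}$ for all $t\ge0$. Set

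$$
a_t=\frac1n\sum_ia_t^{(i)},\qquad e_t=\frac1n\sum_ie_t^{(i)}+\bar e_t,\qquad p_t=e_t+(\gamma-1)a_t .
$$

Note that $p_0=0$.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Almost surely, $\rho\le b_t^{(i)}\le G$, $|a_t^{(i)}|\le1$ and $|p_t|\le\gamma+3$ for all $t\ge0$.*

**Proof.** Lines 1–2 and induction give $|m_t^{(i)}|\le\hat b_t^{(i)}\le b_t^{(i)}\le G$ for $t\ge1$. With Assumption 5, this proves the first two claims.

Each coordinate of $e_t^{(i)}$ or $\bar e_t$ is updated as $e\mapsto v-\mathcal Q(v)$, where $v=e+w$ and $|w|\le1$. Suppose $|e|\le2$. If $|v|\le1$, then $|v-\mathcal Q(v)|\le2$. Otherwise $\mathcal Q(v)=\operatorname{sign}v$, and $|v-\mathcal Q(v)|=|v|-1\le2$. By induction all errors stay in $[-2,2]$, so $|p_t|\le4+(\gamma-1)$. ∎

**Lemma 2.** *For every $t\ge1$,*

$$
\frac1n\sum_i\frac{g_t^{(i)}}{b_{t-1}^{(i)}}=\bar u_t+(p_t-p_{t-1})+r_t,\qquad\text{where}\quad r_t=\frac\gamma n\sum_ia_t^{(i)}\,\frac{b_t^{(i)}-b_{t-1}^{(i)}}{b_{t-1}^{(i)}}.\tag{5}
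$$

**Proof.** Line 1 says that $g_t^{(i)}=\gamma m_t^{(i)}-(\gamma-1)m_{t-1}^{(i)}$. Dividing by $b_{t-1}^{(i)}$ and averaging over $i$ shows that the left side of (5) equals $\gamma a_t-(\gamma-1)a_{t-1}+r_t$. Adding line 6 to the average of line 4 gives $a_t=\bar u_t+e_t-e_{t-1}$. Therefore

$$\gamma a_t-(\gamma-1)a_{t-1}=a_t+(\gamma-1)(a_t-a_{t-1})=\bar u_t+p_t-p_{t-1}.\qquad∎$$

### A.2 Proof of Theorem 1

**Proof.** Write $h_t=\nabla f(x_t)$. Both $h_t$ and $b_{t-1}^{(i)}$ are $\mathcal F_{t-1}$-measurable. Assumption 3 and $b_{t-1}^{(i)}\le G$ thus give

$$
\mathbb E\Big\langle h_t,\frac{g_t^{(i)}}{b_{t-1}^{(i)}}\Big\rangle=\mathbb E\Big\langle h_t,\frac{h_t}{b_{t-1}^{(i)}}\Big\rangle\ge\frac1G\,\mathbb E\|h_t\|^2 .
$$

Pairing (5) with $\alpha_th_t$ and summing over $t$, we obtain

$$
\frac1G\sum_{t=1}^T\alpha_t\mathbb E\|h_t\|^2\le\mathbb E\bigg[\underbrace{\sum_{t=1}^T\alpha_t\langle h_t,\bar u_t\rangle}_{S_1}+\underbrace{\sum_{t=1}^T\alpha_t\langle h_t,p_t-p_{t-1}\rangle}_{S_2}+\underbrace{\sum_{t=1}^T\alpha_t\langle h_t,r_t\rangle}_{S_3}\bigg].\tag{6}
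$$

We bound the three sums on each sample path.

*The sum $S_1$.* Since $\bar u_t\in\{\pm1\}^d$, we have $\|x_{t+1}-x_t\|=\alpha_t\sqrt d$. Smoothness gives $\alpha_t\langle h_t,\bar u_t\rangle\le f(x_t)-f(x_{t+1})+\frac12Ld\alpha_t^2$. Summing and using Assumption 1,

$$
S_1\le\Delta+\frac{Ld}2\sum_{t=1}^T\alpha_t^2.\tag{7}
$$

*The sum $S_2$.* We have

$$
\begin{aligned}
S_2&\overset{(i)}=\alpha_T\langle h_T,p_T\rangle+\sum_{t=1}^{T-1}\big\langle(\alpha_t-\alpha_{t+1})h_t+\alpha_{t+1}(h_t-h_{t+1}),\,p_t\big\rangle\\
&\overset{(ii)}\le(\gamma+3)\Big(\alpha_1G\sqrt d+Ld\sum_{t=1}^T\alpha_t^2\Big).
\end{aligned}\tag{8}
$$

Here $(i)$ is summation by parts with $p_0=0$. Step $(ii)$ uses $\|p_t\|\le(\gamma+3)\sqrt d$, $\|h_t\|\le G$, $\|h_t-h_{t+1}\|\le L\alpha_t\sqrt d$ and $\alpha_{t+1}\le\alpha_t$.

*The sum $S_3$.* Fix a worker and a coordinate, and drop their indices. For $t\le T_0$, we have $|b_t-b_{t-1}|\le|\hat b_t-\hat b_{t-1}|\le G/\gamma$. (For $t=1$ the first inequality holds because $b_1-\rho\in[0,\hat b_1]$.) For $t>T_0$, the increments $b_t-b_{t-1}$ are non-negative and sum to at most $G-\rho$. Using $|h_t|\le G$, $|a_t^{(i)}|\le1$ and $b_{t-1}^{(i)}\ge\rho$, we get

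$$
S_3\le\frac{\gamma dG}{\rho}\Big(\frac G\gamma W+\alpha_1(G-\rho)\Big)=dGKW+\alpha_1\gamma dG(K-1).\tag{9}
$$

Substituting (7)–(9) into (6) and using $\sqrt d\le d$ proves (2). ∎

### A.3 Proof of Theorem 2

**Proof.** With $\alpha_t=c/\sqrt t$, we have $\alpha_t\ge c/\sqrt T$, $\sum_t\alpha_t^2\le c^2(1+\log T)$ and $W\le2c\sqrt{T_0}$. Theorem 1 therefore gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{G}{c\sqrt T}\Big[\Delta+cdG(\gamma K+3)+\Big(\gamma+\frac72\Big)Ldc^2(1+\log T)\Big]+\frac{2dG^3}\rho\sqrt{\frac{T_0}T}.\tag{10}
$$

It remains to show that the bracket is at most $A_1+c^2A_2(1+\log T)$.

*Passing from $x_1$ to $z_1$.* Let $\bar b=\frac1n\sum_ib_1^{(i)}$. Then $\delta_1=\frac1n\sum_ia_1^{(i)}(\bar b-b_1^{(i)})/\bar b$, so $|\delta_1|\le K-1$. Also $e_1=a_1-\bar u_1$. The errors start at zero, so all first-round inputs of $\mathcal Q$ lie in $[-1,1]$, where $\mathcal Q$ is unbiased. Conditionally on the first gradients, $\delta_1$ is thus fixed, while $e_1$ has mean zero and $\mathbb E\|e_1\|^2=d-\|a_1\|^2\le d$. Smoothness at $x_1+c\delta_1$ and the $G$-Lipschitz continuity of $f$ give

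$$
\mathbb Ef(z_1)\ge\mathbb Ef(x_1+c\delta_1)-\tfrac12Ldc^2\ge f(x_1)-cdG(K-1)-\tfrac12Ldc^2 .
$$

Since $K\ge1$, we have $(\gamma K+3)+(K-1)\le(\gamma+3)K$. The bracket in (10) is therefore at most

$$
\mathbb E[f(z_1)-f^*]+(\gamma+3)cdGK+(\gamma+4)Ldc^2(1+\log T).\tag{11}
$$

*Comparing with $A_1$.* Because $\gamma+3=\frac\beta{1-\beta}+4$, the first two terms of (11) sum to at most $A_1$.

*Comparing with $A_2$.* Assumption 5 at $t=1$ says that $|g_1^{(i)}|\ge\gamma\rho$ in every coordinate, so $K^2\ge\gamma^2d$. Using $5L^2+\frac12\ge3L$ and $\gamma\ge1$,

$$
A_2\ge\gamma^2d\Big(5L^2+\frac12\Big)+2Ld\ge(3\gamma^2+2)Ld\ge(\gamma+4)Ld .
$$

This proves (4). If $T_0\le1$, the iterates are those of $T_0=0$, so the last term of (4) can be dropped. If also $c\ge1$, then $G/c\le cG$, and (3) follows. ∎

## B Proof of Proposition 1

**Proof.** We have $1\le|g_t|\le3$ and $b_t\ge|g_t|$, so the assumptions hold with the stated constants. Also $\delta_1=e_1=0$, so $z_1=x_1$.

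For part 1, note that $|x_t-x_1|\le cT$ for $t\le T$. As $c\to0$, $(\mathbb ER_T)^2$ therefore tends to $\cos^2(\pi/4)=1/2$, while the right side of (3) tends to zero.

For part 2, let $t\le T_0$. Then $a_t=g_t/|g_t|=\sigma_t$. The quantizer fixes $\pm1$, so all errors vanish and $x_{t+1}=x_t-\alpha_t\sigma_t$. Since $\sigma_t$ is symmetric and independent of $x_t$,

$$\mathbb E\cos2x_{t+1}=\cos(2\alpha_t)\,\mathbb E\cos2x_t .$$

As $\cos2x_1=0$, we get $\mathbb E\cos2x_t=0$ for all $t\le T_0$. Consequently $\mathbb E|\cos x_t|\ge\mathbb E\cos^2x_t=1/2$, and $\mathbb ER_T\ge1/2$ whenever $T\le T_0$. ∎

## C Discussion

**Other quantizers.** The proof of Theorem 1 uses only that $\mathcal Q$ takes values in $\{\pm1\}$ and equals the sign outside $[-1,1]$. Theorem 1 therefore also holds for deterministic sign quantization.

**Constant step size.** With $\alpha_t=c/\sqrt T$, Theorem 1 has no logarithm, and $\rho$ appears only in the lower-order term:

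$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{G\big(\Delta+(\gamma+\frac72)Ldc^2\big)}{c\sqrt T}+\frac{dG^2(\gamma K+3+KT_0)}{T}.
$$

**Regularized denominators.** Suppose line 3 divides by $b_t^{(i)}+\varepsilon$ for some $\varepsilon>0$, as suggested in a footnote of [9]. The new denominators lie in $[\varepsilon,G+\varepsilon]$, still dominate $|m_t^{(i)}|$, and have the same increments as before. The proof of Theorem 1 then applies under Assumptions 1–4 alone, with $(\rho,G)$ replaced by $(\varepsilon,G+\varepsilon)$.
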